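# Johnson–Lindenstrauss Inequalities for Mode-wise Random Projections: Stable Rank and the Total Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mode-wise random projection compresses an order-$N$ tensor to size $q_1\times\cdots\times q_N$. Casarin, Craiu and Wang state that it preserves the distances among $n$ tensors once $q_1\cdots q_N$ is of order $3^N\epsilon^{-2}\log n$. We show that this fails in general, and we determine when a condition on the product is enough. Our main inequality is explicit in the number of modes and in the stable rank $r$ of the unfoldings of the differences. At $r=1$ it covers arbitrary data and recovers the known requirement of order $N\epsilon^{-2}\log n$ per mode. As $r$ grows, the required *total* dimension falls to order $\epsilon^{-2}\log n$, without the factor $3^N$ and, for Gaussian entries, with the constant of Achlioptas. The proof shows that a diagonal tensor is the exact worst case for every central moment. For fixed $N$, we also give matching upper and lower deviation bounds for every individual tensor.

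*Keywords:* concentration inequalities, Johnson–Lindenstrauss lemma, random projection, stable rank, tensor data

## 1 Introduction

Random projection reduces the dimension of a data set at low cost. It is justified by the Johnson–Lindenstrauss (JL) lemma: $O(\epsilon^{-2}\log n)$ coordinates preserve all squared distances among $n$ points within a factor $1\pm\epsilon$ (Johnson and Lindenstrauss, 1984). Achlioptas (2003) proved this with explicit constants for sparse sign matrices. For tensor data it is natural to project each mode separately, since the random matrices are then small and the output is again a tensor.

Casarin et al. (2026) base a Bayesian tensor regression on such projections. Their JL inequality (Theorem 1 of the presentation, Theorem 2 of the preprint) asks only that

$$q_1\cdots q_N\ \ge\ (4+2\beta)\left(\frac{\epsilon^2}{3^N-1}-\frac{(3^{N+1}-2)\epsilon^3}{3(3^N-1)^3}\right)^{-1}\log n. \tag{1}$$

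Example 1 below shows that (1) is not sufficient.

The established guarantees for arbitrary data constrain every mode. Iwen et al. (2021) analyse one mode at a time. The composition lemmas of Ahle et al. (2020) give the best order we know of, $q_m\ge CN\epsilon^{-2}\log n$ for all $m$. The total dimension is then $(CN\epsilon^{-2}\log n)^N$, far above (1).

The closest input-dependent result is the Hanson–Wright inequality of Bamberger et al. (2022). It builds on Latała (2006) and involves all partition norms of all partial traces of an array of order $2N$. Its constants depend on $N$, and its lower bound requires a symmetrized array. Partial traces also appear in the variance formula of Meyer and Avron (2023). Projections with independent tensor-structured rows, which return a vector, are studied by Rakhshan and Rabusseau (2020), Beretta and Musco (2026) and Dai et al. (2026).

This paper makes three contributions:

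- i) a JL inequality, uniform in $N$, that interpolates between total dimensions $(CN\epsilon^{-2}\log n)^N$ and $C\epsilon^{-2}\log n$ according to a stable rank computed from the data;
- ii) the exact least favourable tensor for each stable rank, together with the sharpness of the leading constant;
- iii) the order of the distortion of every tensor for fixed $N$, which gives necessary and sufficient conditions on $q_1,\dots,q_N$.

Section 2 defines the projection, Section 3 states the results and Section 4 concludes. The proofs are in Appendix A.

## 2 Tensor Random Projection

### 2.1 Preliminaries

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the external product and $\times_m$ for the $m$-mode product. For $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_N}$ and $S\subseteq[N]$, the unfolding $X_{(S)}$ is the matrix with rows indexed by the modes in $S$ and columns indexed by the remaining modes.

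**Definition 1.** The *stable rank* of $\mathcal X\neq0$ is

$$\operatorname{sr}(\mathcal X)=\min_{\emptyset\ne S\subsetneq[N]}\frac{\|\mathcal X\|^2}{\|X_{(S)}\|_{\rm op}^2}.$$

It lies between $1$ and $\min_m p_m$. The diagonal tensor

$$\mathcal D_r=r^{-1/2}\sum_{i=1}^r e_i\circ\cdots\circ e_i$$

has norm one and stable rank $r$.

### 2.2 Mode-wise random projection

Let $H_m\in\mathbb R^{q_m\times p_m}$, $m\in[N]$, be independent matrices with i.i.d. entries. The entries are either standard Gaussian or follow the sparse law

$$\mathbb P(x=\pm\sqrt\psi)=\frac1{2\psi},\qquad \mathbb P(x=0)=1-\frac1\psi,\qquad\psi\ge1. \tag{2}$$

Put $q_S=\prod_{m\in S}q_m$ and $q(N)=q_{[N]}$, and define

$$f(\mathcal X)=q(N)^{-1/2}\,\mathcal X\times_1H_1\times_2\cdots\times_NH_N .$$

With $W_m=H_m^\top H_m/q_m$, we have

$$Z(\mathcal X):=\|f(\mathcal X)\|^2=\langle\mathcal X,(W_1\otimes\cdots\otimes W_N)\mathcal X\rangle,\qquad \mathbb EZ(\mathcal X)=\|\mathcal X\|^2.$$

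The JL property for a pair $\mathcal U,\mathcal V$ is

$$(1-\epsilon)\|\mathcal U-\mathcal V\|^2\le\|f(\mathcal U)-f(\mathcal V)\|^2\le(1+\epsilon)\|\mathcal U-\mathcal V\|^2. \tag{3}$$

**Example 1.** Take $N=2$, $q_1=1$ and $\mathcal U-\mathcal V=(e_1+e_2)\circ e_1$. Under (2), $H_1(e_1+e_2)=0$ with probability $(1-1/\psi)^2+1/(2\psi^2)\ge1/3$. In that event $f(\mathcal U)=f(\mathcal V)$, however large $q_2$ is. Hence (1) does not guarantee (3) with probability $1-n^{-\beta}$ when $n^{-\beta}<1/3$.

## 3 Concentration Inequalities

### 3.1 An inequality uniform in the number of modes

**Theorem 1 (JL inequality for mode-wise random projection).** *Let $\mathbb X$ be a set of $n\ge2$ tensors in $\mathbb R^{p_1\times\cdots\times p_N}$. Let $r$ be a positive integer with $\operatorname{sr}(\mathcal U-\mathcal V)\ge r$ for all distinct $\mathcal U,\mathcal V\in\mathbb X$; the value $r=1$ is always admissible. Given $\epsilon\in(0,1)$ and $\beta>0$, set*

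$$q_0=\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\log n,$$

*and consider the condition*

$$\Big(1-\frac1r\Big)\frac{Q}{q(N)}+\frac1{\epsilon r}\left\{\prod_{m=1}^N\Big(1+\frac{\epsilon Q}{q_m}\Big)-1\right\}\le1. \tag{4}$$

*In each of the following cases, with probability at least $1-n^{-\beta}$, (3) holds for all $\mathcal U,\mathcal V\in\mathbb X$.*

*(a) The entries are Gaussian and (4) holds with $Q=q_0$.*

*(b) The entries follow (2) with $\psi\le3$ and (4) holds with $Q=C_0q_0$, where $C_0$ is an absolute constant. For the upper inequality in (3), $Q=q_0$ is enough.*

*(c) The entries follow (2) with any $\psi$, and (4) holds with $Q=q_0$ after each $q_m$ is replaced by a positive integer $\tilde q_m\le q_m/(80\psi^2)$.*

For a single mode, (4) would read $q_1\ge Q$, which for $Q=q_0$ is the condition of Achlioptas (2003). Three special cases, with $Q$ as in (a) or (b), show the range of the theorem.

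1. *Arbitrary data.* For $r=1$, it suffices that $\sum_m q_m^{-1}\le\log(1+\epsilon)/(\epsilon Q)$. This has the same order as the bound of Ahle et al. (2020).
2. *Moderate stable rank.* For $r\ge2/\epsilon$, it suffices that $q_m\ge N\epsilon Q$ for all $m$. Indeed, the two terms in (4) are then at most $1/(4\epsilon^2Q)<0.05$ and $(e-1)/2<0.86$. Each mode needs only $O(N\epsilon^{-1}\log n)$ coordinates, in place of $O(N\epsilon^{-2}\log n)$.
3. *Large stable rank.* For $r\ge2\epsilon^{-1}\prod_m(1+\epsilon Q/q_m)$, it suffices that $q(N)\ge2Q$. This is a condition of the form (1) without the factor $3^N$. The constant $2$ can be taken arbitrarily close to $1$ for larger $r$.

As an illustration of (a), let $N=3$, $n=10^4$, $\beta=0.2$ and $\epsilon=0.1$. Then (4) is met by $q_m=27000$ when $r=1$, by $q_m=3350$ when $r=10$, and by $q_m=710$ when $r=100$.

**Remark 1.** Theorem 1 also covers the generalized projection of Casarin et al. (2026). Jointly projected modes are merged into one. A preserved mode has $W_m=I$ and is treated by setting $q_m=\infty$, since the moment bounds in the proof pass to this limit.

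### 3.2 The least favourable tensor

For $s>0$, define

$$\Lambda(s)=\prod_{m=1}^N\Big(1+\frac s{q_m}\Big)-1,\qquad v(s)=\frac{1-1/r}{q(N)}+\frac{\Lambda(s)}{rs},$$

and extend both to $s=0$ by continuity. The function $v$ is nondecreasing, and (4) says that $v(\epsilon Q)\le1/Q$.

**Theorem 2 (Exact worst case).** *Let the entries be Gaussian, $\|\mathcal X\|=1$ and $\operatorname{sr}(\mathcal X)\ge r$. For every integer $k\ge0$,*

$$\big|\mathbb E(Z(\mathcal X)-1)^k\big|\le\mathbb E(Z(\mathcal D_r)-1)^k, \tag{5}$$

$$\mathbb EZ(\mathcal D_r)^{k+1}\le\{1+2k\,v(2k)\}\,\mathbb EZ(\mathcal D_r)^k. \tag{6}$$

*Moreover, $\operatorname{Var}Z(\mathcal D_r)=2v(2)$.*

**Proposition 1 (Sharpness of the constant).** *Let the entries be Gaussian. Let $N,r,q_1,\dots,q_N$ vary so that $\sigma^2:=2v(2)\to0$ and $v(\lambda/\sigma)/v(2)\to1$ for each fixed $\lambda>0$. Then $(Z(\mathcal D_r)-1)/\sigma$ converges in law to $\mathcal N(0,1)$.*

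The hypotheses hold when $r\sum_mq_m^{-1}\to0$. They also hold when $q(N)\to\infty$ and $r$ grows fast enough.

In these regimes, a failure probability $\delta$ for one pair requires $v(2)\le(1+o(1))\epsilon^2/(2z^2)$, where $z$ is the upper $\delta/2$ normal quantile. Theorem 1(a) uses $\delta=2n^{-2-\beta}$, and $z^2\sim2\log(1/\delta)$ as $\delta\to0$. The leading constant of its guarantee for one pair is therefore optimal.

### 3.3 Bounds for a given tensor

For nonempty $S\subseteq[N]$, let $\rho_S=X_{(S)}X_{(S)}^\top$. Let $P$ range over the nonempty families of pairwise disjoint nonempty subsets of $[N]$. Define $\|\mathcal X\|_P$ as the largest norm obtained by contracting $\mathcal X$, for each $B\in P$, with a unit tensor along the modes in $B$. Put

$$\omega_P=\|\mathcal X\|_P^2\prod_{B\in P}\frac t{q_B},\qquad R_t(\mathcal X)=\max_{S\neq\emptyset}\sqrt{\frac t{q_S}}\,\|\rho_S\|+\max_P\omega_P .$$

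**Theorem 3 (Two-sided bounds).** *Let $\|\mathcal X\|=1$.*

*(a) For Gaussian entries or entries from (2), and for $t\ge2$,*
$$\mathbb P\big(|Z(\mathcal X)-1|>CR_t(\mathcal X)\big)\le e^{-t},$$
*where $C$ depends only on $N$ and $\psi$.*

*(b) For Gaussian entries and $t\ge t_0$,*
$$\mathbb P\big(|Z(\mathcal X)-1|>cR_t(\mathcal X)\big)\ge e^{-t},$$
*where $c>0$ and $t_0$ depend only on $N$.*

**Corollary 1.** *Let the entries be Gaussian, $r\le\min_mp_m$, $\epsilon\in(0,1)$ and $t\ge t_0$. Up to constants depending only on $N$, the conditions*

$$q(N)\gtrsim\frac t{\epsilon^2},\qquad r\min_mq_m\gtrsim\frac t{\epsilon^2},\qquad r\,q_S\gtrsim\frac{t^{|S|}}\epsilon\quad\text{for all }S\ne\emptyset$$

*are necessary and sufficient for $\mathbb P(|Z(\mathcal X)-1|>\epsilon)<e^{-t}$ to hold for every unit tensor of stable rank at least $r$. They are also sufficient under (2), with constants depending on $N$ and $\psi$.*

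For $n$ tensors, one takes $t=\max\{t_0,(2+\beta)\log n\}$ and applies a union bound.

## 4 Conclusion

The total dimension of a mode-wise projection controls its distortion only when the unfoldings of the differences have large stable rank. In that case the exponential factor in the number of modes disappears for Gaussian entries and for $\psi\le3$.

Three points are left open. The constant $C_0$ given by our proof is large. For $\psi>3$, Theorem 1(c) loses a constant factor in each mode. Finally, (4) is not necessary in every regime, while the necessary and sufficient conditions of Corollary 1 have constants that depend on $N$.

## Appendix A: Proofs

As in Achlioptas (2003), we look for an input that maximizes all moments and then bound the moments of that input.

### A.1 Auxiliary results

Let $\pi=(\pi_1,\dots,\pi_N)$ be perfect matchings of $[2k]$. Their union is a multigraph, and $c(\pi)$ denotes its number of components. Place a copy of $\mathcal X$ at each vertex and contract mode $m$ along the edges of $\pi_m$. Call the resulting number $\operatorname{val}_{\mathcal X}(\pi)$.

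We use the *st-numbering theorem* of Lempel et al. (1967). It states that a connected graph with at least three vertices and no cut vertex can be ordered so that every vertex but the first has an earlier neighbour, and every vertex but the last has a later one. The idea of bounding graph sums by operator norms through such an orientation appears in Mingo and Speicher (2012).

**Lemma 1.** *If $\|\mathcal X\|=1$ and $\operatorname{sr}(\mathcal X)\ge r$, then $|\operatorname{val}_{\mathcal X}(\pi)|\le r^{c(\pi)-k}=\operatorname{val}_{\mathcal D_r}(\pi)$.*

*Proof.* All three quantities factor over components, so assume $c(\pi)=1$. For $\mathcal D_r$ all indices must agree, which gives $r\cdot r^{-k}$. For $k=1$ the value is $\|\mathcal X\|^2=1$.

Let $k\ge2$. We first show that there is no cut vertex. Delete a vertex $u$ and let $V$ be a remaining component. Since $\pi_m$ is a perfect matching, $|V|$ is odd exactly when the $\pi_m$-edge at $u$ enters $V$. By connectedness this happens for some $m$, and hence for every $m$. So all edges at $u$ enter $V$, and $V$ is the only component.

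Now absorb the vertices in the order of an st-numbering, starting from a tensor of norm one. At an intermediate vertex, the set $S$ of modes joined to earlier vertices is nonempty and proper. Absorbing this vertex applies $X_{(S)}^\top\otimes I$, which has operator norm at most $r^{-1/2}$. The last vertex contributes an inner product with $\mathcal X$. There are $2k-2$ intermediate vertices, so $|\operatorname{val}_{\mathcal X}(\pi)|\le r^{1-k}$. ∎

Let $\tau=\{\{1,2\},\dots,\{2k-1,2k\}\}$, and let $\theta=(\theta_j)_{j\ge1}$ be nonnegative with $\theta_1=1$. For a perfect matching $\pi_0$ of $[2k]$, define $w_\theta(\pi_0)$ by taking a factor $\theta_j$ for each cycle of $\pi_0\cup\tau$ that contains $j$ edges of $\tau$. We say that a random symmetric matrix $A$ has *type* $\theta$ if, for all $k$ and all indices,

$$\mathbb E\prod_{j=1}^kA_{i_{2j-1}i_{2j}}=\sum_{\pi_0}w_\theta(\pi_0)\prod_{\{a,b\}\in\pi_0}\mathbf 1\{i_a=i_b\}.$$

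Consider $A=s_0I+\sum_{a\ge1}s_ag_ag_a^\top$, where the $g_a$ are independent standard Gaussian vectors. Wick's formula gives this identity with $\theta_1=s_0+\sum_{a\ge1}s_a$ and $\theta_j=\sum_{a\ge1}s_a^j$ for $j\ge2$. In particular, a Gaussian $W_m$ has type $\theta_j=q_m^{1-j}$, and $I$ has type $(1,0,0,\dots)$.

**Lemma 2.** *Let $A_1,\dots,A_N$ be independent, of types $\theta^{(1)},\dots,\theta^{(N)}$. Let $\mathcal X$ be as in Lemma 1 and $Z=\langle\mathcal X,(\bigotimes_mA_m)\mathcal X\rangle$. Then*

$$|\mathbb E(Z-1)^k|\le\mu_k:=\sum_\pi{}^{*}\ r^{c(\pi)-k}\prod_mw_{\theta^{(m)}}(\pi_m),$$

*where the sum omits the tuples in which some edge of $\tau$ belongs to every $\pi_m$. For $\mathcal X=\mathcal D_r$, we have $\mathbb E(Z-1)^k=\mu_k$. Each $\mu_k$ is nonnegative and nondecreasing in the types.*

*Proof.* By independence,
$$\mathbb EZ^k=\sum_\pi\operatorname{val}_{\mathcal X}(\pi)\prod_mw_{\theta^{(m)}}(\pi_m).$$
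An edge of $\tau$ lying in every $\pi_m$ contributes a factor one to both the value and the weights. Hence $\mathbb EZ^k=\sum_j\binom kj\Sigma_j$, where $\Sigma_j$ is the corresponding starred sum on $[2j]$. Binomial inversion gives $\Sigma_k=\mathbb E(Z-1)^k$, and Lemma 1 applies term by term. ∎

Write $A\prec B$ if $\mathbb E\Phi(A)\le\mathbb E\Phi(B)$ for every convex $\Phi$. This order is preserved by linear maps and independent sums, and any conditional expectation of $B$ is $\prec B$. With independent standard Gaussian $q_m\times p_m$ matrices $G_m,G_m'$, put

$$\Delta_m=\frac{G_m^\top G_m'+G_m'^\top G_m}{q_m}\ \overset d=\ \frac{G_m^\top G_m-G_m'^\top G_m'}{q_m}. \tag{7}$$

The equality in law follows by passing to $(G_m\pm G_m')/\sqrt2$. Set $\kappa=2\pi\psi$, with $\psi=1$ for Gaussian entries.

**Lemma 3.** $W_m-I\prec\kappa\Delta_m$.

*Proof.* The Gaussian case follows from (7) and Jensen's inequality. Under (2), let $x$ be a row of $H_m$, let $x'$ be an independent copy, and let $g,g'$ be independent standard Gaussian vectors.

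A centred variable in $[-a,a]$ is $\prec a\zeta$, where $\zeta$ is a random sign. Conditioning on signs gives $\zeta\prec\sqrt{\pi/2}\,g_1$ and $\zeta\prec(\pi/2)g_1g_1'$.

For the off-diagonal part $O$ of $xx^\top$ we use standard decoupling (Vershynin, 2018, Section 6.1). We have $O=4\,\mathbb E_J[x_Jx_{J^c}^\top]$ for a uniformly random set $J$ of coordinates. For fixed $J$, the matrix $x_Jx_{J^c}^\top$ has the law of $\mathbb E[xx'^\top\mid x_J,x'_{J^c}]$. Therefore $O\prec4xx'^\top\prec2\pi\psi\,gg'^\top$.

For the diagonal part,
$$\operatorname{diag}(x_i^2-1)\prec\frac{\pi\psi}2\operatorname{diag}(g_ig_i')\prec2\pi\psi\,gg'^\top,$$
where the last step averages over common sign changes of $g$ and $g'$.

By convexity, $xx^\top-I\prec4\pi\psi\,gg'^\top$. Take symmetric parts and sum over the rows. ∎

Put $K=80\psi^2\ge2\kappa^2$. By (7), the matrix $I+\kappa\Delta_m$ has type

$$\theta_j=(1+(-1)^j)\kappa^jq_m^{1-j}\le(K/q_m)^{j-1},\qquad j\ge2. \tag{8}$$

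### A.2 Proof of Theorem 2

Inequality (5) is a case of Lemma 2. Write $q=q(N)$ and
$$Y=f(\mathcal D_r)=r^{-1/2}\sum_{i=1}^r\xi_i,$$
where the $\xi_i$ are independent copies of $\xi=q^{-1/2}g_1\otimes\cdots\otimes g_N$ and $g_m\sim\mathcal N(0,I_{q_m})$. The variance formula follows from $\operatorname{Var}\|\xi\|^2=\Lambda(2)$ and $\mathbb E\langle\xi_1,\xi_2\rangle^2=1/q$.

Inequality (6) is trivial for $k=0$, so let $k\ge1$. For a standard Gaussian vector $h$,

$$\mathbb E_h\langle y,h\rangle^{2k}=(2k-1)!!\,\|y\|^{2k}. \tag{9}$$

It therefore suffices to prove, for every fixed $h$, that

$$\mathbb E\big[\|Y\|^2\langle Y,h\rangle^{2k}\big]\le\{1+2k\,v(2k)\}\,\mathbb E\langle Y,h\rangle^{2k}. \tag{10}$$

*Step 1: one summand.* Let $\eta=\langle\xi,h\rangle$, $a_j=\mathbb E\eta^{2j}/(2j)!$ and $b_j=\mathbb E[\xi\eta^{2j+1}]/(2j+1)!$. The length and direction of each $g_m$ are independent, so

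$$\mathbb E[\|\xi\|^2\eta^{2j}]=(1+\Lambda(2j))\,\mathbb E\eta^{2j}.$$

For a standard Gaussian vector $g$ and any fixed $u$, in the positive semidefinite order,
$$\mathbb E[\langle g,u\rangle^{2j}gg^\top]\preceq(2j+1)\,\mathbb E\langle g,u\rangle^{2j}\,I.$$
Apply this to $g_1,\dots,g_N$ in turn, each time conditioning on the others. This gives $\mathbb E[\eta^{2j}\xi\xi^\top]\preceq q^{-1}(2j+1)^N\,\mathbb E\eta^{2j}\,I$. The Cauchy–Schwarz inequality for $\langle\xi,u\rangle\eta^j$ and $\eta^{j+1}$ then yields

$$\|b_j\|^2\le q^{-1}(2j+1)^{N-1}(2j+2)\,a_ja_{j+1}. \tag{11}$$

*Step 2: expansion.* For $\alpha\in\mathbb N_0^r$, put $a(\alpha)=\prod_ia_{\alpha_i}$, and let $c_k=(2k)!\,r^{-k}$. Since $\xi$ is symmetric, the multinomial theorem gives $\mathbb E\langle Y,h\rangle^{2k}=c_k\sum_{|\alpha|=k}a(\alpha)$ and

$$\frac r{c_k}\mathbb E\big[\|Y\|^2\langle Y,h\rangle^{2k}\big]=\sum_{|\alpha|=k}a(\alpha)\sum_i(1+\Lambda(2\alpha_i))+\sum_{|\gamma|=k-1}\sum_{i\ne l}\langle b_{\gamma_i},b_{\gamma_l}\rangle\prod_{u\ne i,l}a_{\gamma_u}. \tag{12}$$

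By (11), each term of the last sum is at most $q^{-1}\sqrt{z_{il}z_{li}}\le(z_{il}+z_{li})/(2q)$, where

$$z_{il}=(2\gamma_l+1)^{N-1}(2\gamma_i+2)\,a(\gamma+e_i).$$

Substituting $\alpha=\gamma+e_i$, the last sum is at most

$$q^{-1}\sum_{|\alpha|=k}a(\alpha)\sum_l(2k-2\alpha_l)(2\alpha_l+1)^{N-1}.$$

Set $y=2k$ and $x_l=2\alpha_l$, so that $\sum_lx_l=y$. Then (12) is at most

$$\sum_{|\alpha|=k}a(\alpha)\left[r+\frac{(r-1)y}q+\sum_l\Big\{\Lambda(x_l)+\frac{y-x_l}q\big((1+x_l)^{N-1}-1\big)\Big\}\right]. \tag{13}$$

*Step 3: a polynomial inequality.* Write $\Lambda(x)=\sum_{j=1}^N\lambda_jx^j$, where $\lambda_j=\sum_{|S|=j}q_S^{-1}\ge\binom{N-1}{j-1}/q$. For $0\le x\le y$,

$$\frac xy\Lambda(y)-\Lambda(x)=\sum_{j\ge2}\lambda_jx(y^{j-1}-x^{j-1})\ge(y-x)\sum_{j\ge2}\lambda_jx^{j-1}\ge\frac{y-x}q\big((1+x)^{N-1}-1\big).$$

So the sum over $l$ in (13) is at most $\Lambda(y)$, and the square bracket is at most $r\{1+y\,v(y)\}$. This proves (10). ∎

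### A.3 Proof of Theorem 1

By a union bound, it suffices to bound the failure probability by $2n^{-2-\beta}$ for one unit tensor $\mathcal X$ with $\operatorname{sr}(\mathcal X)\ge r$. Write $Z=Z(\mathcal X)$. Let $M_k$ and $\mu_k\ge0$ be the raw and central moments of $Z(\mathcal D_r)$ for Gaussian entries, so that $M_k=\sum_j\binom kj\mu_j$.

**Part (a).** The polynomial $\varphi(x)=\{(1+x)^k+(1-x)^k\}/2$ is even, has nonnegative coefficients, and satisfies $\varphi(\epsilon)\ge(1+\epsilon)^k/2$. By (5), $\mathbb E\varphi(Z-1)\le M_k$. Hence

$$\mathbb P(|Z-1|\ge\epsilon)\le2M_k(1+\epsilon)^{-k}.$$

Take $k=\lceil\epsilon q_0/2\rceil$. For $0\le i<k$, condition (4) gives $v(2i)\le1/q_0$. By (6),

$$\log\frac{M_k}{(1+\epsilon)^k}\le\sum_{i=0}^{k-1}\log\frac{1+2i/q_0}{1+\epsilon}\le\frac{q_0}2\int_0^\epsilon\log\frac{1+u}{1+\epsilon}\,du=-\frac{q_0}2\{\epsilon-\log(1+\epsilon)\}. \tag{14}$$

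The comparison with the integral holds because the integrand is increasing and nonpositive. Since $\epsilon-\log(1+\epsilon)\ge\epsilon^2/2-\epsilon^3/3$, the right side is at most $-(2+\beta)\log n$.

**Part (c).** The variable $Z$ is affine in each $W_m$. By Lemma 3, replacing the $W_m$ one at a time by $I+\kappa\Delta_m$ does not decrease its even central moments. By (8) and Lemma 2, these moments are at most those of $Z(\mathcal D_r)$ for Gaussian matrices with $\tilde q_m$ rows. The proof of (a) used only the even central moments of $Z$, so it applies.

**Part (b).** For $\psi\le3$, the even moments $\psi^{j-1}$ of (2) are at most $(2j-1)!!$, and the odd moments vanish. So the even moments of any linear form in $H_m$ are at most their Gaussian values. By (9), replacing any $H_m$ by a Gaussian matrix does not decrease $\mathbb EZ^k$. Together with (5), this gives

$$\mathbb EZ^k\le M_k, \tag{15}$$

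also when some of the matrices are already Gaussian. Markov's inequality and (14) now prove the claim about the upper inequality.

For the two-sided claim we separate the last mode. Let $t$ be the least even integer with $t\ge(2+\beta)\log n$, and set

$$C_2=12\pi e^{2+2e^2},\qquad k=\lceil(e^2+C_2)t/\epsilon\rceil,\qquad\delta=e^2t/k\le1/2 .$$

We have $K\le720$ and $t\le\epsilon^2q_0$. Hence an absolute constant $C_0$ makes $Q=C_0q_0$ satisfy $\epsilon Q\ge2Kk$ and $Q\ge Kk^2/t$. Then (4) gives $v(2Kk)\le1/Q$, and (6) gives $M_k\le e^{k^2/Q}\le e^t$.

*The first $N-1$ modes.* Let $T=\langle\mathcal X,(W_1\otimes\cdots\otimes W_{N-1}\otimes I)\mathcal X\rangle$. By Lemmas 2 and 3, $\mathbb E(T-1)^t\le\mathbb E(\tilde T-1)^t$, where

$$\tilde T=\frac1r\sum_{i=1}^r\Gamma_i,\qquad\Gamma_i=\prod_{m<N}\big(1+\kappa(\Delta_m)_{ii}\big).$$

The $\Gamma_i$ are i.i.d., and all central moments of $\tilde T$ are nonnegative by Lemma 2.

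For the type $\theta_j=x^{j-1}$, the weights of all perfect matchings of $[2j]$ sum to $\prod_{l<j}(1+2lx)$. This is the chi-square moment formula when $1/x$ is a positive integer, and it extends to all $x$ as a polynomial identity. Thus (8) gives

$$0\le\mathbb E\Gamma_i^j\le\nu_j:=\prod_{l=0}^{j-1}(1+\Lambda(2Kl)).$$

Consequently $\mathbb E\tilde T^j\le M_j':=r^{-j}\sum_{|\alpha|=j}\binom j\alpha\prod_i\nu_{\alpha_i}$. The ratio $M'_{j+1}/M'_j$ is a weighted average of $r^{-1}\sum_i(1+\Lambda(2K\alpha_i))$ over $|\alpha|=j$. Since $\Lambda$ is superadditive, for $j<k$ this ratio is at most
$$1+\Lambda(2Kj)/r\le1+2Kj/Q.$$
Hence $\mathbb E\tilde T^k\le e^t$, and

$$\mathbb E(T-1)^t\le\binom kt^{-1}\mathbb E\tilde T^k\le(et/k)^t,\qquad\mathbb P(|T-1|>\delta)\le e^{-t}. \tag{16}$$

*The last mode.* Let $Z'$ be $Z$ with $H_N$ replaced by a Gaussian matrix, and let $\mathbb E_N$ denote expectation given $H_1,\dots,H_{N-1}$. Conditionally, $Z=\operatorname{tr}(BW_N)$ for a positive semidefinite matrix $B$ with trace $T$. Lemma 3 and (7) give

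$$\mathbb E_N(Z-T)^t\le(2\kappa)^t\,\mathbb E_N(Z'-T)^t.$$

Conditionally, $Z'-T$ is a centred nonnegative combination of independent chi-square variables. Its cumulants, and hence its moments, are nonnegative. Therefore

$$\mathbb E_NZ'^k\ge\binom ktT^{k-t}\,\mathbb E_N(Z'-T)^t .$$

By (15), $\mathbb EZ'^k\le e^t$. Also $(1-\delta)^{-k}\le e^{2\delta k}=e^{2e^2t}$ and $2\kappa\le12\pi$. Combining these bounds,

$$\mathbb E\big[(Z-T)^t\,\mathbf 1\{T\ge1-\delta\}\big]\le\big(12\pi e^{1+2e^2}t/k\big)^t.$$

So $\mathbb P(|Z-T|>C_2t/k,\ T\ge1-\delta)\le e^{-t}$. Since $\delta+C_2t/k\le\epsilon$, this and (16) give $\mathbb P(|Z-1|>\epsilon)\le2e^{-t}\le2n^{-2-\beta}$. ∎

### A.4 Proof of Proposition 1

Let $k=\lfloor1/\sigma\rfloor$. By (6),

$$\sum_j\binom kj\mu_j=M_k\le\exp\{k^2v(2k)\}\le e^{1/2}+o(1).$$

In the sum defining $\mu_{2l}$, keep only the tuples that link the edges of $\tau$ in groups of exactly two. This gives $\mu_{2l}\ge(2l-1)!!\,\sigma^{2l}$. We also have $\mu_j\ge0$ and $\binom kj\sigma^j\to1/j!$ for each $j$.

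These lower bounds already sum to $\sum_l(2l-1)!!/(2l)!=e^{1/2}$ in the limit. By Fatou's lemma, each $\mu_j/\sigma^j$ must converge to the $j$th standard normal moment. The method of moments completes the proof. ∎

### A.5 Proof of Theorem 3

We use Theorem 1 of Latała (2006). Let $A$ be an array of order $d$. For a partition $\mathcal Q$ of its axes, let $\|A\|_{\mathcal Q}$ be the supremum of $\langle A,\bigotimes_{D\in\mathcal Q}U_D\rangle$ over unit tensors $U_D$. Then, for independent standard Gaussian vectors and $t\ge2$,

$$\|\langle A,g_1\otimes\cdots\otimes g_d\rangle\|_{L^t}\asymp_d\sum_{\mathcal Q}t^{|\mathcal Q|/2}\|A\|_{\mathcal Q}. \tag{17}$$

Below, constants depend only on $N$ and $\psi$. Write $F=Z(\mathcal X)-1$, and for $S\ne\emptyset$ put

$$F_S=\Big\langle\rho_S,\bigotimes_{m\in S}(W_m-I)\Big\rangle,\qquad V_S=\Big\langle\rho_S,\bigotimes_{m\in S}\Delta_m\Big\rangle .$$

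Then $F=\sum_SF_S$.

Fix $S$ and a disjoint copy $S'$. Let $A$ be the array with axes $m\in S$ and $m'\in S'$, indexed by $(a_m,i_m)$ and $(a_m',i_m')$ in $[q_m]\times[p_m]$, whose entries are $q_S^{-1}\rho_S(i,i')\mathbf 1\{a=a'\}$. For $J\subseteq S$, let $A^J$ be obtained by exchanging the axes $m$ and $m'$ for all $m\in J$, and define $\rho_S^J$ likewise. By (7), $V_S$ is a chaos of the form (17) in the matrices $G_m,G_m'$, with array $\sum_{J\subseteq S}A^J$.

*Step 1: partition norms.* Let $\mathcal Q=\mathcal Q_1\sqcup\mathcal Q_2$ be a partition of $S\cup S'$. Suppose that both classes are nonempty, that every block of $\mathcal Q_1$ meets $S$, and that every block of $\mathcal Q_2$ meets $S'$. Put $P_1=\{D\cap S:D\in\mathcal Q_1\}$ and $P_2=\{D\cap S':D\in\mathcal Q_2\}$, dropping the primes. We claim that

$$t^{|\mathcal Q|/2}\|A\|_{\mathcal Q}\le\sqrt{\omega_{P_1}\omega_{P_2}}. \tag{18}$$

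Observe first that, for any tensor $\mathcal Y$, the bound $\|\mathcal Y\|_P$ still applies when the contracting unit tensors have additional free axes. Indeed, their singular value decompositions express the squared norm of the result as a convex combination of squared norms of ordinary contractions.

Let $\hat{\mathcal X}$ have the axes $m\in S$ of $A$ and one extra axis indexed by $(b,i_{S^c})$, with entries $q_S^{-1/2}\mathcal X_i\mathbf 1\{a=b\}$. Then $A$ is the contraction of two copies of $\hat{\mathcal X}$ along the extra axis. The observation, with the indices $a_m$ as free axes, gives
$$\|\hat{\mathcal X}\|_P^2\le\|\mathcal X\|_P^2\prod_{B\in P}q_B^{-1}.$$

Now contract the first copy with the $U_D$, $D\in\mathcal Q_1$, along $D\cap S$. Contract the second copy with the $U_D$, $D\in\mathcal Q_2$, along $D\cap S'$. The inner product of the two results is $\langle A,\bigotimes_DU_D\rangle$. By the observation, their norms are at most $\|\hat{\mathcal X}\|_{P_1}$ and $\|\hat{\mathcal X}\|_{P_2}$. Since $|\mathcal Q|=|P_1|+|P_2|$, the Cauchy–Schwarz inequality proves (18).

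*Step 2: upper bound.* The one-block partition contributes $\sqrt t\,\|A\|=\sqrt{t/q_S}\,\|\rho_S\|$. Any other partition has two distinct blocks meeting $S$ and $S'$ respectively, so it can be split as in Step 1. Each $A^J$ has the same partition norms as $A$, up to relabelling. By Lemma 3, (17) and (18),

$$\|F\|_{L^t}\le\sum_S\kappa^{|S|}\|V_S\|_{L^t}\le CR_t(\mathcal X).$$

Markov's inequality gives (a).

*Step 3: lower bound for the first term of $R_t$.* From now on the entries are Gaussian. Let $\mathbb E^{(m)}$ denote integration over $H_m$. Then $F_S=\prod_{m\in S}(\mathrm{Id}-\mathbb E^{(m)})\prod_{m\notin S}\mathbb E^{(m)}F$. By (7), $V_S$ has the law of a signed sum of $2^{|S|}$ copies of $F_S$. Hence $\|V_S\|_{L^t}\le4^N\|F\|_{L^t}$, and (17) gives

$$t^{|\mathcal Q|/2}\Big\|\sum_JA^J\Big\|_{\mathcal Q}\le C\|F\|_{L^t}\quad\text{for every }\mathcal Q. \tag{19}$$

We have $\|\sum_JA^J\|^2=2^{|S|}q_S^{-1}\sum_J\langle\rho_S^J,\rho_S\rangle$. The terms $J=\emptyset$ and $J=S$ equal $\|\rho_S\|^2$.

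Any other term is a contraction of four copies of $\mathcal X$. Summing first over the modes in $J$ writes it as an inner product of two rearrangements of $\rho_{[N]\setminus J}$. Its absolute value is therefore at most $\|\rho_{[N]\setminus J}\|^2=\|\rho_J\|^2$. Applying (19) to the one-block partition, and using $q_J\le q_S$, we get

$$\frac t{q_S}\|\rho_S\|^2\le C\|F\|_{L^t}^2+\sum_{\emptyset\ne J\subsetneq S}\frac t{q_J}\|\rho_J\|^2 .$$

Induction on $|S|$ gives $\sqrt{t/q_S}\,\|\rho_S\|\le C\|F\|_{L^t}$.

*Step 4: lower bound for the second term.* Let $P$ have union $S$, and let the unit tensors $u_B$ attain $\|\mathcal X\|_P$. Let $U_B$ be the product of $u_B$ with a coordinate vector in the indices $(a_m)_{m\in B}$. Test $t^{|P|}\sum_JA^J$ against the product that places $U_B$ on both $B$ and $B'$, for all $B\in P$.

If $J$ is a union of blocks of $P$, including $J=\emptyset$, its contribution is exactly $\omega_P$. Otherwise its contribution is a test of $t^{|P|}A$ on the blocks

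$$(B\setminus J)\cup(B\cap J)'\quad\text{and}\quad(B\cap J)\cup(B\setminus J)',\qquad B\in P.$$

When $B\not\subseteq J$, put the first block in $\mathcal Q_1$ and the second in $\mathcal Q_2$. When $B\subseteq J$, do the reverse. Then $P_1=P_2$, and the union of $P_1$ is a proper subset of $S$ because $J$ splits some block. By (18) and (19),

$$\omega_P\le C\|F\|_{L^t}+2^N\max\Big\{\omega_{P_1}:\bigcup P_1\subsetneq S\Big\},$$

where an empty maximum is zero. Induction on $|S|$ gives $\omega_P\le C\|F\|_{L^t}$.

*Step 5: tails.* We have shown that $\|F\|_{L^s}\asymp R_s(\mathcal X)$ for $s\ge2$. Also $R_{\lambda s}\le\lambda^NR_s$ for $\lambda\ge1$. The Paley–Zygmund inequality gives, for some $C'\ge1$,

$$\mathbb P\big(|F|>\tfrac12\|F\|_{L^s}\big)\ge(1-2^{-s})^2\left(\frac{\|F\|_{L^s}}{\|F\|_{L^{2s}}}\right)^{2s}\ge e^{-C's}.$$

Taking $s=t/C'$ and $t_0=2C'$ proves (b). ∎

### A.6 Proof of Corollary 1

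Let $\|\mathcal X\|=1$ and $\operatorname{sr}(\mathcal X)\ge r$. For nonempty proper $S$, we have $\|\rho_S\|^2\le\|\rho_S\|_{\rm op}\le1/r$. For $P\ne\{[N]\}$ and any $B\in P$, we have $\|\mathcal X\|_P^2\le\|X_{(B)}\|_{\rm op}^2\le1/r$. Equality holds throughout for $\mathcal D_r$. Finally, $\|\rho_{[N]}\|=\|\mathcal X\|_{\{[N]\}}=1$. Hence

$$\max_{\mathcal X}R_t(\mathcal X)=R_t(\mathcal D_r)\asymp\max\left\{\sqrt{\frac t{q(N)}},\ \frac t{q(N)},\ \sqrt{\frac t{r\min_mq_m}},\ \max_{S\ne\emptyset}\frac{t^{|S|}}{r\,q_S}\right\}.$$

The stated conditions say that this quantity is at most a constant multiple of $\epsilon$. Both directions now follow from Theorem 3. ∎
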